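\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Qbar}{\overline{\mathcal{Q}}}
\newcommand{\Qco}{\mathcal{Q}_{\mathrm{co}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title[Generically infinite-dimensional correlations]{Binary synchronous correlations on the quantum border are generically infinite-dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
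Consider a bipartite experiment with $n$ binary measurements per side which is synchronous, meaning that equal questions always receive equal answers. When marginals are recorded, the set of statistics produced by finite-dimensional quantum systems is known not to be closed. We prove that it misses almost all of its border: as $n\to\infty$, all but a vanishing fraction of the surface area consists of points that no tensor product strategy attains. At these points the border coincides exactly with that of the commuting-operator set and with that of the basic semidefinite relaxation. The main step is an exact version of Tsirelson's theorem with marginals, for random Gram matrices that are approximately orthogonally invariant, have bounded norm and have few small eigenvalues. It also applies to $n+1$ random unit vectors in dimension between $\alpha_0n$ and $n$, for a universal $\alpha_0<1$.
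\end{abstract}

\maketitle

\section{Introduction}

Which features of quantum correlations are typical, and which require a carefully designed example? Non-locality is of the first kind. Ambainis et al.\ \cite{Amb} showed that almost every XOR game has a quantum advantage. Following the work \cite{GJPV} on random unit vectors, Gonz\'alez-Guill\'en, Lancien, Palazuelos and Villanueva \cite{GLPV} located the border of the quantum set in a random direction, and proved that the point found there is non-classical with high probability.

These results concern joint correlators only. In that setting Tsirelson's theorem \cite{Tsi} describes the quantum set by a semidefinite condition and realizes each of its points in finite dimension. Both properties fail for full probability distributions. Slofstra \cite{Slo} proved that the set of finite-dimensional quantum distributions is not closed. Dykema, Paulsen and Prakash \cite{DPP} showed that this already happens for synchronous distributions with five questions and two answers (see also \cite{MR}, and \cite{CS} for a related separation). Moreover, the closure differs in general from the commuting-operator set \cite{JNVWY}; the binary synchronous case of that question is the subject of \cite{Syn}.

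The unattained points in these works come from special algebraic constructions. We ask of them the question that \cite{GLPV} asks of non-classical points: how likely is a random point of the quantum border to be one? In the binary synchronous scenario, we show that the probability tends to $1$.

Here are the definitions. Let $\psi\in\mathrm H\otimes\mathrm K$ be a unit vector. Let $A_1,\dots,A_n$ and $B_1,\dots,B_n$ be self-adjoint contractions on $\mathrm H$ and $\mathrm K$, describing measurements with outcomes $\pm1$. With $A_0=\Id$ and $B_0=\Id$, the matrix
\begin{equation}\label{eq:def}
\tau_{i,j}=\langle\psi|A_i\otimes B_j|\psi\rangle,\qquad 0\leq i,j\leq n,
\end{equation}
contains both marginals and correlators, so it determines the distribution of the outcomes. It is \emph{synchronous} if $\tau_{i,i}=1$ for all $i$.

Let $\cQ$ be the set of synchronous matrices \eqref{eq:def} with $\mathrm H,\mathrm K$ finite-dimensional. Let $\Qco$ be the analogous set for two commuting families of operators on one arbitrary Hilbert space. Let $\cE$ be the \emph{elliptope}, the set of real positive semidefinite matrices of size $n+1$ with unit diagonal. Synchronicity forces $A_i\psi=B_i\psi$, so that $\tau$ is a Gram matrix of unit vectors. Since $\Qco$ is closed,
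\[ \cQ\subset\Qbar\subset\Qco\subset\cE . \]
We regard these convex sets inside the affine space of symmetric matrices with unit diagonal, with its Hilbert--Schmidt metric. They contain the classical polytope $\mathrm{conv}\{xx^t: x\in\{\pm1\}^{n+1}\}$, and hence have $\Id$ as an interior point.

\subsection{Summary of the main results}

Throughout, ``with high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}\label{th:border}
Draw $\tau$ from the border of the binary synchronous set $\cQ$, either according to normalized surface area, or as the exit point of a ray leaving $\Id$ in a uniformly random direction. Then, with high probability:
\begin{enumerate}
\item[(i)] $\tau$ is singular, and so lies also on the borders of $\Qco$ and of $\cE$;
\item[(ii)] $\tau$ has no representation \eqref{eq:def}, whatever the dimensions of $\mathrm H$ and $\mathrm K$. In particular, $\tau\in\Qbar\setminus\cQ$.
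\end{enumerate}
\end{theorem}

Thus a typical border point is realized by commuting operators in infinite dimension, and by no finite-dimensional system. At the same time, its position on a random ray is given exactly by one eigenvalue computation. This cannot hold in every direction, since $\cE$ contains points with negative ``probabilities''.

The main work is the following realization theorem. Eigenvalues $\lambda_1\leq\lambda_2\leq\cdots$ are listed in increasing order, and $\|\cdot\|$ is the operator norm.

\begin{theorem}\label{th:realization}
For every $K\geq1$ there is $\epsilon\in(0,1)$ with the following property. Let $\tau$ be a random element of $\cE$. Let $M$ be a random symmetric matrix, on the same probability space, whose law is invariant under orthogonal conjugation. Assume that, with high probability,
\begin{equation}\label{eq:hyp}
\|\tau-M\|\leq n^{-1/3},\qquad \|\tau\|\leq K,\qquad \lambda_j(\tau)\geq\frac1K\Big(\frac jn\Big)^2\ \text{ for all } j\geq\epsilon n .
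\end{equation}
Then $\tau\in\Qbar$ with high probability.
\end{theorem}

No noise is added to $\tau$ in the conclusion, and its kernel may have dimension proportional to $n$. We can therefore treat the synchronous counterpart of the sampling procedure of \cite{GJPV,GLPV}. Let $\cQ_d$ be the convex hull of the synchronous matrices \eqref{eq:def} with $\dim\mathrm H\leq d$. Taking the convex hull allows unlimited shared randomness.

\begin{theorem}\label{th:vectors}
There is a universal $\alpha_0<1$ with the following property. Let $u_0,\dots,u_n$ be independent uniform unit vectors in $\R^r$, where $\max(3,\alpha_0n)\leq r\leq n$, and let $\tau=(\langle u_i,u_j\rangle)_{i,j}$. Then $\tau\in\Qbar$ with high probability. Almost surely $\tau\notin\cQ$, and there is $c(\tau)>0$ such that
\[ \mathrm{dist}(\tau,\cQ_d)\geq c(\tau)\,d^{-2(n+2)/(n+1-r)}\qquad\text{for all } d\geq1 . \]
\end{theorem}

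The obstruction to finite dimension is the one used in \cite{DPP,MR}. A kernel vector of $\tau$ imposes an affine relation on the observables, and their normalized traces, which are rational, cannot satisfy a generic relation. Those papers obtain existence from the sums of projections of \cite{KRS}. Here we must instead match every entry of an unstructured matrix while preserving all of its linear relations.

Tsirelson's anticommuting observables preserve linear relations, but they have mean zero. We place all the bias on a small random set of diagonal observables. Their rounding errors are passed alternately to two other groups of observables, along a chain of $2\times2$ blocks. Chains of this shape appear in the strategies of P\'al and V\'ertesi \cite{PV}, and the rounding is ordinary sigma-delta quantization. To spread the errors evenly we adapt the truncation method of Lyubarskii and Vershynin \cite{LV}. The resulting error is small \emph{relative to the covariance of $\tau$}, however degenerate that covariance is. A separation argument then removes it altogether.

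The volume of the classical polytope is compared with that of $\cE$ in \cite{ADD,Cut}. Volume does not detect which border points belong to a set, and we do not use those results. Our theorems concern two outcomes and synchronous correlations only. In the non-synchronous model of \cite{GLPV}, the $2n$ vectors describing a typical border point span only $n$ dimensions. This is outside the range of \eqref{eq:hyp}, and the analogue of Theorem \ref{th:border} without synchronicity remains open.

\subsection{Correlation matrices, means and covariances}

We write $|x|$ for the Euclidean norm, $\preceq$ for the semidefinite order and $\tr$ for the normalized trace. For $I\subset[n]=\{1,\dots,n\}$, the coordinate projection onto $\R^I\subset\R^n$ is denoted by $D_I$.

A matrix $\tau\in\cE$ is determined by its \emph{mean} $m\in\R^n$ and its \emph{covariance} $C\succeq0$, defined by
\[ m_i=\tau_{0,i},\qquad C_{i,j}=\tau_{i,j}-m_im_j\qquad(i,j\in[n]). \]
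Note that $C_{i,i}=1-m_i^2$ and $\|C\|\leq\|\tau\|$.

A \emph{matrix correlation of size $d$} is a matrix $(\tr(A_iA_j))_{0\leq i,j\leq n}$, where the $A_i$ are self-adjoint unitary $d\times d$ matrices and $A_0=\Id$. It belongs to $\cQ$: take a maximally entangled state and $B_j=A_j^t$.

\subsection{Two standard lemmas}

The first lemma is known \cite{PSSTW,KPS}. We include its short proof.

\begin{lemma}\label{lem:tracial}
A synchronous matrix \eqref{eq:def}, with $\mathrm H,\mathrm K$ arbitrary, is a finite or countable convex combination of matrix correlations of size at most $\dim\mathrm H$. If $\tau'$ is a matrix correlation of size $d$, its column $a=(\tau'_{i,0})_i$ belongs to
\[ \Lambda_d=\{1\}\times\{-1,-1+2/d,\dots,1\}^n, \]
and $v^t\tau'v\geq\langle v,a\rangle^2$ for all $v\in\R^{n+1}$.
\end{lemma}

\begin{proof}
Let $\varrho$ be the reduced state on $\mathrm H$. From $A_i\psi=B_i\psi$ we get $\Tr(\varrho XA_i)=\Tr(\varrho A_iX)$ for all bounded $X$, so $A_i$ commutes with $\varrho$. Also $A_i^2\psi=\psi$. The eigenspaces of $\varrho$ with non-zero eigenvalue are finite-dimensional, and the $A_i$ restrict to self-adjoint unitaries on them. Since $\tau_{i,j}=\Tr(\varrho A_iA_j)$, the first claim follows. For the second, note that $a_i=\tr A_i$, and use $\tr(Z^2)\geq(\tr Z)^2$ with $Z=\sum_iv_iA_i$.
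\end{proof}

The second lemma collects three concentration facts. See \cite{DS} for (a) and \cite{Led} for (b) and (c).

\begin{lemma}\label{lem:conc}\
\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-u^2/2}$, all singular values of a $k\times s$ standard Gaussian matrix, $k\geq s$, are within $\sqrt s+u$ of $\sqrt k$.
\item[(b)] If $f$ is $1$-Lipschitz on $S^{k-1}$, then $\P(|f-\E f|>u)\leq2e^{-cku^2}$, with $c>0$ universal.
\item[(c)] If $f$ is Lipschitz on $[-1,1]^k$, with the uniform measure, then $\mathrm{Var}(f)\leq\E|\nabla f|^2$.
\end{enumerate}
\end{lemma}

\section{Quantum realization of a Gram matrix with marginals}\label{sec:det}

In this section $\tau\in\cE$ is fixed, with mean $m$ and covariance $C$. We give a deterministic sufficient condition for $\tau\in\Qbar$.

\subsection{Observables on a chain}

\begin{lemma}\label{lem:chain}
Let $[n]=S\sqcup J_0\sqcup J_1$, and write $J_k=J_{k\bmod2}$. Let $\theta^k\in\R^n$ be random vectors and $G^k\succeq0$ random $n\times n$ matrices, for $k\in\mathbb Z$. Assume that the law of $(\theta^k,G^k)$ depends only on the parity of $k$, and that:
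\begin{enumerate}
\item[(i)] $\theta^k_i=\pm1$ for $i\in S$;
\item[(ii)] $\theta_j^{k+1}=-\theta_j^k$ for $j\in J_k$;
\item[(iii)] $G^k$ is supported on $J_k\times J_k$, and $G^k_{j,j}=1-(\theta_j^k)^2$ for $j\in J_k$.
\end{enumerate}
Then there is $\tau'\in\Qbar$ with mean $\frac12\E(\theta^0+\theta^1)$ and
\[ (\tau'_{i,j})_{i,j\in[n]}=\sum_{k=0,1}\E\Big(\tfrac12\theta^k(\theta^k)^t+G^k\Big). \]
\end{lemma}

\begin{proof}
Write $G^k_{i,j}=\langle g_i^k,g_j^k\rangle$ with $g_i^k\in\R^n$. Let $\gamma$ be a linear map from $\R^n$ to the self-adjoint operators on a finite-dimensional space $\mathrm W$, such that $\gamma(g)\gamma(h)+\gamma(h)\gamma(g)=2\langle g,h\rangle\Id$. On $\mathbb C^N\otimes\mathrm W$, set
\[ A_i=\sum_{k=1}^N\theta_i^k\,\ketbra kk\otimes\Id+\sum_{k=1}^{N-1}\big(\ketbra k{k+1}+\ketbra{k+1}k\big)\otimes\gamma(g_i^k). \]
For $i\in S$ this is a diagonal sign matrix. For $i\notin S$ it is a direct sum of blocks
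\[ \begin{pmatrix}\theta_i^k&\gamma(g_i^k)\\ \gamma(g_i^k)&-\theta_i^k\end{pmatrix}, \]
each of which squares to $\Id$, and of at most two unpaired end sites. Replace the diagonal entry at these end sites by $1$. All the $A_i$ are now self-adjoint unitaries. Up to errors $O(1/N)$,
\[ \tr A_i=\frac1N\sum_{k=1}^N\theta_i^k,\qquad \tr(A_iA_j)=\frac1N\sum_{k=1}^N\big(\theta_i^k\theta_j^k+2G^k_{i,j}\big). \]
Since $\Qbar$ is closed and convex, we may take expectations and let $N\to\infty$.
\end{proof}

\subsection{Absorbing sets of coordinates}

We shall need to modify vectors on a prescribed set of coordinates so that they avoid the directions in which $C$ is small. For a matrix $B$, let $B^\circ$ denote $B$ with its diagonal set to zero.

\begin{definition}\label{def:abs}
Let $L\geq1$. A set $I\subset[n]$ is an \emph{$L$-absorber} for $C$ if there is an $n\times n$ matrix $B=D_IB$ such that, with $R=\Id-B$:
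\begin{enumerate}
\item[(A1)] $\|B\|\leq L$ and $RR^t\preceq L^2C$;
\item[(A2)] every row of $B$ has Euclidean norm at most $1/50$;
\item[(A3)] $\|D_TB^\circ D_T\|\leq L(|T|/n)^{1/4}$ for every $T\subset[n]$.
\end{enumerate}
We call $C$ \emph{$(K,\rho_0)$-flexible} if, for each integer $k$ with $\rho_0n\leq k\leq n$, all but a fraction $1/n$ of the $k$-element sets are $K(n/k)^3$-absorbers.
\end{definition}

The vector $Rx$ agrees with $x$ outside $I$, and by (A1) it lies in the range of $C$. The first use of an absorber is to adjust a diagonal.

\begin{lemma}\label{lem:fill}
Let $I$ be an $L$-absorber and $I\subset J\subset[n]$. Suppose that $h\in\R^J$ satisfies $|h_j-\kappa|\leq\kappa/2$ for all $j\in J$. Then there is a matrix $Z$, depending linearly on $h$ and supported on $J\times J$, with diagonal $h$ and $0\preceq Z\preceq2\kappa L^2C$.
\end{lemma}

\begin{proof}
By (A2), the matrix $(R_{j,i}^2)_{j,i\in J}$ is within $1/20$ of the identity as an operator on $\ell_\infty(J)$. Hence the system $\sum_{i\in J}R_{j,i}^2\Delta_i=h_j$, $j\in J$, has a unique solution, and $\|\Delta-h\|_\infty\leq\|h\|_\infty/19$. In particular $0\leq\Delta_i\leq2\kappa$. Take $Z=\sum_{i\in J}\Delta_i(Re_i)(Re_i)^t$ and use (A1).
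\end{proof}

The second use is to extend a vector of small support by uniformly small entries.

\begin{lemma}\label{lem:extend}
For every $L\geq 1$ there is $\eta_0>0$ with the following property. Let $I$ be an $L$-absorber. Let $F\subset[n]\setminus I$ satisfy $|F|\leq\eta n$, where $1/n\leq\eta\leq\eta_0$, and put $\delta=\eta^{1/10}$. Then there is a continuous map $\Phi$ from $[-1,1]^F$ to the range of $C$ such that
\[ \Phi(x)_j=x_j\quad(j\notin I),\qquad |\Phi(x)_j|\leq\delta\quad(j\in I), \]
and, for $x$ uniform on $[-1,1]^F$,
\begin{equation}\label{eq:extend}
\E\,\Phi(x)\Phi(x)^t\preceq2RD_FR^t+2\delta L^2C .
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta'=4L^2\eta/\delta^2=4L^2\eta^{4/5}$. If $\eta_0$ is small, (A2) and (A3) give $\|D_TBD_T\|\leq1/2$ whenever $|T|\leq5\eta'n$. Let $\mathcal Z$ be the closed set of $z\in\R^I$ with $|z|\leq\sqrt{\eta n}$ and at most $\eta'n$ non-zero entries. Apply the function $\sigma(u)=\sign(u)\max(|u|-\delta,0)$ coordinatewise, and define
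\[ \Psi(x,z)=\sigma\big(B(x+z)\big),\qquad x\in[-1,1]^F,\ z\in\mathcal Z . \]
This vector lies in $\R^I$ and has at most $|B(x+z)|^2/\delta^2\leq\eta'n$ non-zero entries. Given two inputs, let $T$ be the union of $F$ and the supports of $z$, $z'$, $\Psi(x,z)$ and $\Psi(x',z')$. Since $\sigma$ is $1$-Lipschitz,
\[ |\Psi(x,z)-\Psi(x',z')|\leq|D_TBD_T(x-x'+z-z')|\leq\tfrac12\big(|x-x'|+|z-z'|\big). \]
Taking $(x',z')=(0,0)$ shows that $\Psi(x,\cdot)$ maps $\mathcal Z$ to itself. It therefore has a unique fixed point $z=z(x)$, which is an odd and $1$-Lipschitz function of $x$.

Set $\Phi(x)=R(x+z)$. This equals $x$ outside $I$. On $I$ it equals $\sigma(u)-u$ with $u=B(x+z)$, so its entries there are at most $\delta$ in absolute value.

Now let $x$ be uniform, and let $T(x)$ be the support of $z(x)$. Almost everywhere, the Jacobian of $z$ has norm at most $1$ and its rows outside $T(x)$ vanish. As $\E z=0$, Lemma \ref{lem:conc}(c) gives
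\begin{equation}\label{eq:poinc}
\E\langle v,z\rangle^2\leq\E|D_{T(x)}v|^2\qquad(v\in\R^n).
\end{equation}
Let $b_j$ be the $j$-th row of $B^\circ$. If $z_j\neq0$, then $|z_j|\leq|\langle b_j,x+z\rangle|+|z_j|/50-\delta$, and so $|\langle b_j,x+z\rangle|>\delta$. Using \eqref{eq:poinc}, and (A3) for the set $F\cup T(x)\cup\{j\}$, we get
\[ \P(z_j\neq0)\leq2\delta^{-2}\,\E|D_{F\cup T(x)}b_j|^2\leq2\delta^{-2}L^2\sqrt{3\eta'}\leq7L^3\eta^{1/5}\leq\delta \]
if $\eta_0$ is small. Inserting this in \eqref{eq:poinc} yields $\E zz^t\preceq\delta\,\Id$. Hence $\E(x+z)(x+z)^t\preceq2D_F+2\delta\,\Id$, and \eqref{eq:extend} follows from (A1).
\end{proof}

\subsection{Exact realization of a flexible covariance}

\begin{theorem}\label{th:det}
For every $K\geq1$ there are $\rho_0\in(0,1)$ and $n_0$ with the following property. If $n\geq n_0$, $\|m\|_\infty\leq n^{-1/4}$, $\|C\|\leq K$ and $C$ is $(K,\rho_0)$-flexible, then $\tau\in\Qbar$.
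\end{theorem}

\begin{proof}
\emph{Step 1: reduction to an approximate statement.}
Let $V$ be the range of $C$. Inverse powers of $C$ are taken on $V$. Let $\mathcal D$ be the space of symmetric operators $X$ on $V$ for which $C^{1/2}XC^{1/2}$ has zero diagonal, equipped with the operator norm. Let $\mathcal K$ be the set of symmetric $X$ on $V$ such that some element of $\Qbar$ has mean $m$ and covariance $C^{1/2}(\Id+X)C^{1/2}$. This is a compact convex subset of $\mathcal D$, and we must show that $0\in\mathcal K$.

\smallskip
\noindent\textbf{Claim.} \emph{For every $X\in\mathcal D$ with $\|X\|\leq1$, and every symmetric $Y$ on $V$ with $\Tr|Y|\leq1$, there is $X'\in\mathcal K$ such that $|\Tr Y(X'-X)|\leq1/2$.}
\smallskip

The claim shows that $\mathcal K$ is non-empty. If $0\notin\mathcal K$, some linear functional of norm one on $\mathcal D$ is negative on $\mathcal K$. By the Hahn--Banach theorem it has the form $\Tr(Y\,\cdot)$ with $\Tr|Y|=1$. Choose $X$ in the unit ball of $\mathcal D$ with $\Tr YX=1$. The claim gives $X'\in\mathcal K$ with $\Tr YX'\geq1/2$, a contradiction.

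It remains to prove the claim. Fix $X$ and $Y$, and put $C'=C^{1/2}(\Id+X)C^{1/2}$. Then $0\preceq C'\preceq2C$ and $C'_{j,j}=1-m_j^2$. For $y\in V$, and for symmetric $Z$ with range in $V$, write
\[ \|y\|_Y=\big|\,|Y|^{1/2}C^{-1/2}y\,\big|,\qquad \varphi(Z)=\Tr\big(YC^{-1/2}ZC^{-1/2}\big). \]
We have $|\varphi(yy^t)|\leq\|y\|_Y^2$, and $|\varphi(Z)|\leq t$ if $0\preceq Z\preceq tC$. For an $L$-absorber, (A1) gives
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\|Re_i\|_Y^2\leq L^2 .
\end{equation}
Our goal is an element of $\Qbar$ with mean $m$ whose covariance $C''$ has range in $V$ and satisfies $|\varphi(C'')-\varphi(C')|\leq1/2$.

\smallskip
\emph{Step 2: concentrating the mean on few coordinates.}
We choose $p>0$ small in terms of $K$, then an integer $q$ large in terms of $K$ and $p$, and finally $n_0$ large. In this proof $O(\cdot)$ hides constants depending on $K$ only. Set $\rho_0=1/(2q)$ and
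\[ L_0=4^3K,\quad L_1=(2/p)^3K,\quad L_2=(2q)^3K,\quad \delta_0=(2p)^{1/10},\quad \delta_1=(3/q)^{1/10}. \]
We may assume that $L_1^2/q\leq\delta_1L_1^2\leq p$ and $qL_2^2n^{-1/2}\leq p$.

Colour the elements of $[n]$ independently and uniformly with $q$ colours, and call the colour classes $T_1,\dots,T_q$. Independently, draw three independent sets $I_0',I_1',I_2$, which contain each element independently with probabilities $1/2$, $p$ and $1/q$ respectively. For each colour $b$ define
\[ S=T_b\cup I_2,\quad J_1=I_1=I_1'\setminus S,\quad F=S\cup J_1,\quad J_0=[n]\setminus F,\quad I_0=I_0'\cap J_0 . \]
We omit the dependence on $b$ from the notation. Given its size, each $I_l$ is a uniformly random set. By flexibility, the following therefore holds with high probability for all $b$:
\begin{equation}\label{eq:good}
I_l\text{ is an $L_l$-absorber for }l=0,1,2,\qquad |S|\leq3n/q,\qquad |F|\leq2pn .
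\end{equation}
Choose the corresponding matrices $B_l$ and $R_l$ as functions of the set $I_l$ alone. When $I_l$ is not an $L_l$-absorber, put $R_l=0$.

Define
\[ v=qD_{T_b}m-m,\qquad \mu=m+R_2v . \]
The vectors $v$ sum to zero over $b$, and $R_2$ does not depend on $b$. So the average of $\mu$ over the colours is exactly $m$. Under \eqref{eq:good}, $\mu=qD_{T_b}m-B_2v$ is supported on $S$. For fixed $b$, the coordinates of $v$ are independent, centred, bounded by $qn^{-1/4}$ and independent of $R_2$. The rows of $R_2$ have norm at most $2$. By Hoeffding's inequality, with high probability $\|\mu\|_\infty\leq1$ for all $b$.

Consider the quantity
\[ w=\sum_{i\in F}\|R_0e_i\|_Y^2+\sum_{i\in S}\|R_1e_i\|_Y^2+\|\mu-m\|_Y^2 . \]
Given $I_0$, each $i$ belongs to $F$ with probability at most $4p$. Given $I_1$, each $i$ belongs to $S$ with probability at most $4/q$. Also $\E v_i^2\leq qn^{-1/2}$. Hence \eqref{eq:sum} gives
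\[ \E w\leq4pL_0^2+4L_1^2/q+qn^{-1/2}L_2^2=O(p). \]
By Markov's inequality we can fix the colouring and the three sets so that \eqref{eq:good} and $\|\mu\|_\infty\leq1$ hold for all $b$, and the average of $w$ over $b$ is $O(p)$.

\smallskip
\emph{Step 3: a chain with mean $\mu$.}
Fix $b$. We apply Lemma \ref{lem:extend} three times. The absorber $I_0$, with $\eta=2p$, gives maps $\Phi_*$ on $[-1,1]^{J_1}$ and $\Phi_0$ on $[-1,1]^S$. The absorber $I_1$, with $\eta=3/q$, gives a map $\Phi_1$ on $[-1,1]^S$. Write $\Phi_k=\Phi_{k\bmod2}$.

Let $y$ be uniform on $[0,1]^S$. With $\{\cdot\}$ denoting the fractional part, put
\[ d_i^k=1-2\Big\{y_i+k\,\frac{1+\mu_i}2\Big\}\qquad(i\in S,\ k\in\mathbb Z). \]
The sequence $(d^k)$ is stationary, each $d^k$ is uniform on $[-1,1]^S$, and
\begin{equation}\label{eq:signs}
\mu_i+d_i^{k+1}-d_i^k\in\{-1,1\}\qquad(i\in S).
\end{equation}
Independently, let $u$ be uniform on $[-1,1]^{J_1}$. Then $u'=\sign(u)-u$ is uniform too. Set
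\[ x=\sqrt{1-6\delta_1}\,\big(\Phi_*(u)+\Phi_*(u')\big). \]
The entries of $x$ are zero on $S$, equal to $\pm\sqrt{1-6\delta_1}$ on $J_1$, and at most $2\delta_0$ in absolute value on $J_0$. The purpose of $x$ is to make the observables indexed by $J_1$ almost diagonal. Define
\[ \theta^k=\mu+(-1)^kx+\Phi_k(d^{k+1})-\Phi_{k-1}(d^k). \]

Condition (i) of Lemma \ref{lem:chain} is \eqref{eq:signs}. On $J_k$, the vector $\mu$ and all values of $\Phi_{k-1}=\Phi_{k+1}$ vanish. So for $j\in J_k$,
\[ \theta_j^k=(-1)^kx_j+\Phi_k(d^{k+1})_j=-\theta_j^{k+1}, \]
which is condition (ii). Moreover $\frac12\E(\theta^0+\theta^1)=\mu$ and $\theta^k-m\in V$. By \eqref{eq:extend},
\begin{equation}\label{eq:err1}
\E\|\theta^k-m\|_Y^2=O\big(w+\delta_0L_0^2+\delta_1L_1^2\big)=O(w+\delta_0).
\end{equation}

We turn to condition (iii). If $k$ is odd and $j\in J_1$, then $1-(\theta_j^k)^2$ is within $3\delta_1$ of $6\delta_1$. Lemma \ref{lem:fill} supplies a matrix $G^k$ satisfying (iii), with range in $V$ and
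\begin{equation}\label{eq:err2}
|\varphi(G^k)|\leq12\delta_1L_1^2=O(p).
\end{equation}

For even $k$, the main part of $G^k$ will be
\[ H=(\Id-R_0D_F)\,C'\,(\Id-R_0D_F)^t . \]
This matrix is positive semidefinite and has range in $V$. It is supported on $J_0\times J_0$, because $\Id-R_0D_F=D_{J_0}+B_0D_F$. By (A3), the rows of $B_0D_F$ have norm $O(p^{1/4})$. Hence $H_{j,j}=1+O(p^{1/4})$ for $j\in J_0$. Since $|\theta_j^k|\leq3\delta_0$ for these $j$,
\[ 1-(\theta_j^k)^2-(1-\delta_0)H_{j,j}=\delta_0+O(\delta_0^2+p^{1/4}), \]
which is within $\delta_0/2$ of $\delta_0$ when $p$ is small. Lemma \ref{lem:fill}, for $I_0\subset J_0$, gives a matrix $Z^k$ with this diagonal and $0\preceq Z^k\preceq2\delta_0L_0^2C$. Then $G^k=(1-\delta_0)H+Z^k$ satisfies (iii).

To compare $H$ with $C'$, let $\Pi=C^{-1/2}R_0D_FC^{1/2}$, as an operator on $V$. Then
\[ C^{-1/2}HC^{-1/2}=(\Id-\Pi)(\Id+X)(\Id-\Pi)^t,\qquad \Tr\big(|Y|\Pi\Pi^t\big)\leq Kw . \]
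The Cauchy--Schwarz inequality gives $|\varphi(H)-\varphi(C')|\leq4\sqrt{Kw}+2Kw$. For even $k$ we conclude that
\begin{equation}\label{eq:err3}
|\varphi(G^k)-\varphi(C')|=O\big(\sqrt w+w+\delta_0\big).
\end{equation}

\smallskip
\emph{Step 4: averaging.}
The law of $(\theta^k,G^k)$ depends only on the parity of $k$. Apply Lemma \ref{lem:chain} for each colour, and average the $q$ resulting elements of $\Qbar$. The average has mean $m$. Its covariance is therefore
\[ C''=\frac1q\sum_{b=1}^q\ \sum_{k=0,1}\E\Big(\tfrac12(\theta^k-m)(\theta^k-m)^t+G^k\Big), \]
which has range in $V$. By \eqref{eq:err1}, \eqref{eq:err2}, \eqref{eq:err3} and the bound on the average of $w$, we have $|\varphi(C'')-\varphi(C')|=O(p^{1/10})$. This is at most $1/2$ for small $p$, which proves the claim.
\end{proof}

\section{Quantum realization of a random Gram matrix}

\subsection{Flexibility of an approximately invariant matrix}

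\begin{proposition}\label{prop:flex}
For every $K\geq1$ there is $K'\geq K$ with the following property. Fix $\rho_0\in(0,1)$, and let $\tau$ and $M$ satisfy the assumptions of Theorem \ref{th:realization} with $\epsilon=10^{-7}\rho_0^2$. Then, with high probability, $\|m\|_\infty\leq n^{-1/4}$ and $C$ is $(K',\rho_0)$-flexible.
\end{proposition}

\begin{proof}
Put $\widetilde m=(M_{0,i})_{i\in[n]}$ and $\widetilde C=(M_{i,j})_{i,j\in[n]}-\widetilde m\widetilde m^t$. Both have $O(n)$-invariant laws. Under \eqref{eq:hyp} we have $|\widetilde m|\leq K+1$, $|m-\widetilde m|\leq n^{-1/3}$ and $\|C-\widetilde C\|=O(n^{-1/3})$. The bound on $\|m\|_\infty$ follows from Lemma \ref{lem:conc}(b).

Fix $k=\rho n$ with $\rho_0\leq\rho\leq1$, and let $s=\lceil10^{-7}\rho^2n\rceil$. Breaking ties at random, the span of the $s$ lowest eigenvectors of $\widetilde C$ is a uniformly distributed subspace. After enlarging the probability space, it is the range of an $n\times s$ standard Gaussian matrix $G$. For a set $I$ of size $k$, define
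\[ B(G)=D_IG\,(G^tD_IG)^{-1}G^t . \]

\emph{Estimates for $B(G)$.} By Lemma \ref{lem:conc}(a), outside an event of exponentially small probability,
\begin{equation}\label{eq:G}
\|G\|\leq2\sqrt n,\qquad G^tD_IG\succeq\tfrac k4\Id,\qquad\text{all rows of $G$ have norm at most }\sqrt{2s}.
\end{equation}
Then $\|B(G)\|\leq4\rho^{-1/2}$, and the rows of $B(G)$ have norm at most $8\sqrt{2sn}/k\leq1/100$.

Let $x,y$ be fixed unit vectors. The matrix $B(G)D_I$ is the orthogonal projection onto a uniformly random $s$-dimensional subspace of $\R^I$. Its bilinear form is controlled by Lemma \ref{lem:conc}(b) and polarization. Given $D_IG$, the variable $x^tB(G)(\Id-D_I)y$ is a centred Gaussian, with variance at most $4/k$ when the second condition in \eqref{eq:G} holds. Hence, with $c>0$ universal,
\[ \P\Big(\eqref{eq:G}\text{ holds and }\big|x^t\big(B(G)-\tfrac skD_I\big)y\big|>u\Big)\leq6e^{-cku^2}. \]
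There are at most $(en/\ell)^\ell$ sets $T$ of size $\ell$, and the unit sphere of each $\R^T$ has a $1/4$-net with at most $9^\ell$ points. Take $u=c_1\rho^{-1/2}(\ell/n)^{1/4}$, so that $ku^2=c_1^2\sqrt{\ell n}$. Since $\ell\log(81en/\ell)\leq6\sqrt{\ell n}$, a union bound applies if $c_1$ is a large universal constant. Removing the diagonal of a matrix at most doubles its norm. We obtain that, with probability $1-o(n^{-2})$, \eqref{eq:G} holds and
\begin{equation}\label{eq:rip}
\|D_TB(G)^\circ D_T\|\leq4c_1\rho^{-1/2}(|T|/n)^{1/4}\qquad\text{for all }T\subset[n].
\end{equation}
By Markov's inequality and a union bound over $k$, the following holds with high probability: for every $k\geq\rho_0n$, properties \eqref{eq:G} and \eqref{eq:rip} hold for all but a fraction $1/n$ of the sets $I$ of size $k$. It remains to show that, under \eqref{eq:hyp}, each such $I$ is an absorber.

\emph{Passing from $\widetilde C$ to $C$.} Let $Q$ be the orthogonal projection onto the complement of the range of $G$, and put $t=(s/n)^2/(2K)$. By interlacing, $\lambda_{s+1}(C)\geq\lambda_s(\tau)\geq2t$. Thus $QCQ\succeq tQ$ for large $n$. Define
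\[ G'=G-(QCQ)^{-1}QCG,\qquad B=B(G'),\qquad R=\Id-B, \]
where the inverse is taken on the range of $Q$. As $Q\widetilde CG=0$, we have $\|G'-G\|=O(n^{-1/3})\|G\|$. By \eqref{eq:G} this implies $\|B-B(G)\|=O(n^{-1/3})$. The constants here depend on $K$ and $\rho_0$, and the error is below $n^{-1/4}$ for large $n$. Consequently $\|B\|\leq5\rho^{-1/2}$, (A2) holds, and (A3) holds with constant $(4c_1+2)\rho^{-1/2}$.

By construction $(G')^tCQ=0$. The matrices $G'$ and $CQ$ have ranks $s$ and $n-s$, so the kernel of $(G')^t$ is exactly the range of $CQ$. Since $(G')^tR=0$, each vector $Rx$ has the form $Cy$ with $y=Qy$. From $t|y|^2\leq y^tCy\leq|y|\,|Cy|$ we obtain
\[ |C^{-1/2}Rx|^2=y^tCy\leq\frac{|Rx|^2}t\leq\frac{36}{\rho t}\,|x|^2 . \]
As $t\geq10^{-14}\rho^4/(2K)$, conditions (A1)--(A3) hold with $L=K'\rho^{-3}$, where $K'$ depends only on $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:realization}]
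Take $K'$ from Proposition \ref{prop:flex}. Let $\rho_0$ be the constant that Theorem \ref{th:det} associates with $K'$, and put $\epsilon=10^{-7}\rho_0^2$. With high probability, all the hypotheses of Theorem \ref{th:det} then hold.
\end{proof}

\subsection{Three random models}

Let $\epsilon$ be given by Theorem \ref{th:realization} for $K=20$, and set $\alpha_0=1-\epsilon/2$.

\begin{proposition}\label{prop:models}
In each of the following cases, $\tau\in\Qbar$ with high probability.
\begin{enumerate}
\item[(a)] $\tau$ is the Gram matrix of $n+1$ independent uniform unit vectors in $\R^r$, where $\alpha_0n\leq r\leq n+2$.
\item[(b)] $\tau$ is the point where the ray from $\Id$ through a uniformly distributed point of $\cE$ meets the border $\partial\cE$.
\item[(c)] $\tau$ is the point where a ray from $\Id$ with uniformly distributed direction meets $\partial\cE$.
\end{enumerate}
\end{proposition}

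\begin{proof}
We check \eqref{eq:hyp} with $K=20$. All estimates below hold with high probability.

(a) Obtain the vectors by normalizing the rows of an $(n+1)\times r$ standard Gaussian matrix $G$, and let $M=GG^t/r$. By Lemma \ref{lem:conc}(a), $\|M\|\leq6$ and $\max_i|M_{i,i}-1|=O(\sqrt{\log n/n})$. Hence $\|\tau-M\|=O(\sqrt{\log n/n})$. By interlacing, $\lambda_j(M)$ is at least the lowest eigenvalue of the leading principal submatrix of size $n+2-j$. For $j\geq\epsilon n$ we have $r-(n+2-j)\geq j/2-2$. So the same lemma gives, simultaneously for all these $j$,
\[ \lambda_j(M)\geq\frac1r\Big(\sqrt r-\sqrt{n+2-j}-n^{1/4}\Big)^2\geq\frac{1-o(1)}{16}\Big(\frac jn\Big)^2 . \]

(b) For $r\geq n+1$, the Gram matrix in (a) has density proportional to $\det^{(r-n-2)/2}$ on $\cE$ \cite[Theorem 5.1.3]{Mui}. A uniform point $\tau'$ of $\cE$ is therefore given by (a) with $r=n+2$. We have $\tau=(\tau'-\nu\,\Id)/(1-\nu)$, where $\nu=\lambda_1(\tau')$. This eigenvalue is at most the squared distance from one of the vectors to the span of the others, which has expectation $2/(n+2)$. Thus $\|\tau-\tau'\|=O(n^{-1/2})$, and the estimates in (a) carry over.

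(c) Here $\tau=\Id+W/|\lambda_1(W)|$, where $W$ is symmetric, with zero diagonal and independent standard Gaussian entries above it. Adding an independent diagonal with $N(0,2)$ entries gives a GOE matrix $W'$, with $\|W'-W\|=O(\sqrt{\log n})$. Put $M=\Id+W'/(2\sqrt n)$. The spectral distribution of $M$ tends to the semicircle law on $[0,2]$, and its extreme eigenvalues are within $n^{-1/2}$ of $0$ and $2$ \cite[Chapters 2 and 3]{AGZ}. Hence $\|\tau-M\|=O(\sqrt{\log n/n})$ and $\|\tau\|\leq3$. The limiting density is at most $2/\pi$, so $\lambda_j(\tau)\geq j/n$ for all $j\geq\epsilon n$.
\end{proof}

\section{Consequences}

\subsection{The border of the synchronous quantum set}

\begin{lemma}\label{lem:null}
For $n\geq2$, the points of $\partial\cE$ that have a representation \eqref{eq:def}, with $\mathrm H,\mathrm K$ arbitrary, form a set of zero surface area.
\end{lemma}

\begin{proof}
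The border $\partial\cE$ consists of the singular matrices in $\cE$, and has dimension $n(n+1)/2-1$. A matrix of rank $r$ in $\cE$ is the Gram matrix of $n+1$ unit vectors spanning $\R^r$, which are unique up to the free action of $O(r)$. These matrices thus form a semialgebraic set of dimension $(n+1)(r-1)-r(r-1)/2$. For $r<n$ this is smaller than the dimension of $\partial\cE$, so we may restrict attention to rank $n$.

Let $\tau=UU^t$ have rank $n$, where $U$ is an $(n+1)\times n$ matrix with unit rows $u_0,\dots,u_n$. Suppose that $\tau$ has a representation \eqref{eq:def}. Every matrix correlation with positive weight in Lemma \ref{lem:tracial} vanishes on $\ker\tau$. So some $a\in\bigcup_d\Lambda_d$ is orthogonal to $\ker\tau$, which means that $\det(U\,|\,a)=0$.

For fixed $a$, this polynomial is not identically zero on the connected manifold $(S^{n-1})^{n+1}$. Indeed, with $u_i=e_i$ for $i\geq1$ and $u_0=\pm e_1$, its absolute value is $|1\mp a_1|$. Its zero set is therefore an $O(n)$-invariant algebraic set of dimension at most $n^2-2$. The corresponding Gram matrices of rank $n$ form a set of dimension at most $n(n+1)/2-2$. There are countably many choices of $a$, so the lemma follows.
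\end{proof}

\begin{proof}[Proof of Theorem \ref{th:border}]
Let $\Gamma=\partial\cE\cap\Qbar$. Since $\Qbar\subset\Qco\subset\cE$, the set $\Gamma$ is contained in the borders of all three sets. Also $\partial\cQ=\partial\Qbar$ by convexity. Points of $\Gamma$ satisfy (i), and by Lemma \ref{lem:null} almost all of them satisfy (ii).

For a random direction, Proposition \ref{prop:models}(c) says that with high probability the ray leaves $\cE$ at a point of $\Gamma$. It then leaves $\Qbar$ at the same point. Radial projection from a sphere onto $\partial\cE$ is bi-Lipschitz, so sets of zero area have probability zero. This settles the case of a random direction.

We now consider surface area. Let $\P$ be the law in Proposition \ref{prop:models}(b). Its density with respect to area is proportional to the distance $h(\tau)$ from $\Id$ to the tangent hyperplane of $\cE$ at $\tau$. If the unit vector $v$ spans $\ker\tau$, that hyperplane is $\{\tau': v^t\tau'v=0\}$, and so
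\[ h(\tau)^{-1}=\Big(1-\sum_iv_i^4\Big)^{1/2}\leq1 . \]
With high probability $\|\tau\|\leq20$. In that case $\tau\preceq20(\Id-vv^t)$, and the diagonal entries give $v_i^2\leq19/20$. Thus $h^{-1}\geq20^{-1/2}$ with high probability. It follows that
\[ \frac{\mathrm{area}(\partial\cE\setminus\Gamma)}{\mathrm{area}(\partial\cE)}=\frac{\E\big(h^{-1}\mathbf 1_{\tau\notin\Gamma}\big)}{\E\,h^{-1}}\leq\big(\sqrt{20}+o(1)\big)\,\P(\tau\notin\Gamma)=o(1). \]
Surface area is monotone under inclusion of convex bodies. Hence
\[ \mathrm{area}(\Gamma)\geq(1-o(1))\,\mathrm{area}(\partial\cE)\geq(1-o(1))\,\mathrm{area}(\partial\cQ), \]
which completes the proof.
\end{proof}

\subsection{Infinite-dimensional correlations from random unit vectors}

In this model a Bell functional that witnesses the dimension can be read directly from the linear dependencies among the vectors.

\begin{proof}[Proof of Theorem \ref{th:vectors}]
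Membership in $\Qbar$ is Proposition \ref{prop:models}(a). For the remaining assertions, fix $n$ and put $s=n+1-r$. Condition on $u_0,\dots,u_{r-1}$, which almost surely form a basis of $\R^r$. For $r\leq i\leq n$, write $u_i=\sum_{l<r}c_{i,l}u_l$, and let $v^i=e_i-\sum_{l<r}c_{i,l}e_l$. These $s$ vectors lie in $\ker\tau$. So the linear functional
\[ \beta(\tau')=\sum_{i=r}^n(v^i)^t\tau'v^i \]
vanishes at $\tau$.

Fix $a\in\Lambda_d$, and let $y\in\R^r$ solve $\langle u_l,y\rangle=a_l$ for $l<r$. Then $|y|\geq1$, because $a_0=1$. The variables $\langle v^i,a\rangle=a_i-\langle u_i,y\rangle$ are independent. As $r\geq3$, each has density at most $\sqrt r$. Therefore
\[ \P\Big(\max_i|\langle v^i,a\rangle|\leq\eta\Big)\leq(2\sqrt r\,\eta)^s . \]
In particular, almost surely this maximum is positive for every $a\in\bigcup_d\Lambda_d$. Take $\eta=d^{-(n+2)/s}$. Since $|\Lambda_d|=(d+1)^n$, the Borel--Cantelli lemma shows that almost surely there is $c>0$ with
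\[ \max_i|\langle v^i,a\rangle|\geq c\,d^{-(n+2)/s}\qquad\text{for all }d\geq1\text{ and }a\in\Lambda_d . \]
By Lemma \ref{lem:tracial}, $\beta\geq c^2d^{-2(n+2)/s}$ on every matrix correlation of size at most $d$, and hence on $\cQ_d$. Dividing by the norm of $\beta$ gives the distance bound. Finally $\tau\notin\cQ$, because $\cQ=\bigcup_d\cQ_d$.
\end{proof}

\end{document}
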